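# Convergence of Petrov–Galerkin operator inference with application to trajectories started from rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator inference fits a reduced model to projected trajectory data. For forced linear systems, the regression becomes worse conditioned as the unresolved states become smaller, and a recent error bound suggests that the inferred operators need not approach the intrusive ones. We prove that they do approach them for single-input systems started from rest, for every input signal and every uniformly quasi-optimal Petrov–Galerkin projection. The relative error exceeds $\varepsilon\le1$ for at most $O(T\|[A\ B]\|_2/\varepsilon)$ reduced orders, where $T$ is the time horizon. This count is independent of the state dimension and of the number of snapshots, and it is optimal up to a constant. For several inputs, we bound a weighted sum of the Galerkin errors over all orders, with an optimal constant. We deduce convergence along almost all orders when the channels are excited separately.

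**Keywords.** LTI systems, operator inference, Petrov–Galerkin projection, singular value majorization

## 1. Introduction

Operator inference (OpInf) [2] constructs reduced models by linear regression when the matrices of a large system are unavailable. Its usual justification is that it imitates intrusive projection. This raises the question of whether the inferred and the projected operators become close before the reduced order $r$ reaches the full order $n$.

Recently, Rettberg, Nicodemus, Sharma, Kramer, Fehr, and Unger [1] showed that their difference is governed by a matrix $\Lambda_r$, the product of the unresolved state data and the pseudoinverse of the regression matrix. For one input and Galerkin projection onto a proper orthogonal decomposition (POD) basis, they proved [1, Thm. 3.3]

$$
\|\Lambda_r\|_F\le\frac{\sigma_{r+1}}{\sigma_r}\,\|U_2^\dagger\|_F\sqrt{\|U_1\|_F^2+\sigma_r^2}.\tag{1.1}
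$$

Here $\sigma_j$ are the singular values of the state data, and $U_1,U_2$ are the resolved and unresolved parts of the input data. The right-hand side need not decay. They therefore argue that convergence cannot be expected in general, and they anticipate the same for oblique projections.

The proof of (1.1) does not use that the states are obtained by integrating a differential equation. We show that this structure, together with a zero initial state, forces convergence.

### 1.1. Contributions

Our first group of results concerns a single input.

1. *Convergence.* Theorem 3.3 bounds the number of orders at which the regression is rank deficient or $\|\Lambda_r\|_2>\varepsilon$. It covers oblique projections and needs no assumption on excitation, rank, or singular value gaps. For bounded systems of infinite dimension, it gives $\Lambda_r\to0$ along all orders.
2. *Optimality.* Theorem 4.1 gives a matching lower bound. In the same example, (1.1) overestimates the error by a factor exponential in $r$.
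3. *Stability.* For strictly dissipative systems, Corollary 3.5 bounds the number of orders at which the stability-encouraging projection of [1] can yield an unstable model.

The second group concerns any number of inputs.

4. *Error bounds.* Proposition 3.7 extends (1.1) without additional range assumptions, a case left open in [1]. Theorem 3.9 gives a sharp bound on a weighted sum of the errors.
5. *Convergence.* For separately excited channels, Theorem 3.10 shows that only $O(\log R)$ of the first $R$ Galerkin models have an error above a fixed tolerance. It also treats oblique projections.

### 1.2. Literature Review and State of the Art

#### 1.2.1. Recovery of Intrusive Operators

The convergence theorem of Peherstorfer and Willcox [2] and its extensions [3, 4] rely on the limiting case $r=n$. Re-projection [5] and the designed snapshots of [6] give exact recovery at each order, but they restart the full solver from prescribed states. For ordinary trajectories, the closest result known to us is [1], which also proves exact recovery of the POD–Galerkin state and output matrices for unforced systems. Table 1 compares these results with ours.

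| reference | data | projection | conclusion |
|---|---|---|---|
| [2–4] | trajectories | Galerkin | convergence as $r\to n$ |
| [5, 6] | restarted solver | prescribed | exact recovery |
| [1] | one input | POD–Galerkin | bound (1.1) |
| Theorem 3.3 | one input, from rest | Petrov–Galerkin | optimal rate, uniform in $n$ |
| Theorem 3.9 | several inputs | POD–Galerkin | sharp summed bound |
| Theorem 3.10 | separate channels, from rest | both | convergence in density, or along a positive fraction of orders |

*Table 1. Results on the distance between inferred and intrusive operators.*

#### 1.2.2. Singular Values of Data Matrices

Quantitative persistency of excitation [7] bounds the smallest singular value of input-state data under conditions on the input. We instead compare the singular values of two data matrices. Deriving singular value decay from a matrix equation is a known idea; see Beckermann and Townsend [8]. Our main tool is the classical Gel'fand–Naimark inequality [9]. Proposition 3.7 uses partitioned regression in the manner of Frisch and Waugh [10]. Summing errors against a log-determinant is familiar from the analysis of least squares [11], although our potential is a different one.

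### 1.3. Organization of the Manuscript

Section 2 fixes the setting. Section 3 contains the upper bounds, and Section 4 shows by explicit examples what cannot be improved. Section 5 discusses the scope of the results.

### 1.4. Notation

We write $s_1(M)\ge s_2(M)\ge\dots$ for the singular values of $M$, continued by zeros, and $M^\dagger$ for the pseudoinverse. The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$, and $\|\cdot\|_F$. The symbol $\preceq$ denotes the Loewner order.

## 2. Preliminaries

We consider the system

$$
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad t\in[0,T],\tag{2.1}
$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$.

### 2.1. Petrov–Galerkin Operator Inference

The data $X,U,\dot X,Y$ are matrices with $N$ snapshot columns. We also allow continuous records. In that case $X$ is the operator $w\mapsto\int_0^Tx(t)w(t)\,dt$ on $L^2(0,T)$, the other data are defined likewise, and transposes are adjoints. Data from several experiments are concatenated. As in the experiments of [1], we assume $\dot X=AX+BU$ and $Y=CX+DU$.

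Fix a singular value decomposition and set

$$
X=\sum_{j=1}^d\sigma_j\theta_j\psi_j^\top,\qquad d=\operatorname{rank}X,\qquad Z=\begin{bmatrix}X\\U\end{bmatrix},\qquad \zeta_j=s_j(Z).
$$

An *order* is an integer $1\le r<d$. The POD basis is $\Theta_1=[\theta_1,\dots,\theta_r]$, and $\Sigma_1,\Psi_1$ contain the corresponding singular values and right singular vectors.

We normalize the trial and test bases $V,W\in\mathbb R^{n\times r}$ by $V^\top V=W^\top V=I_r$. Define

$$
X_r=W^\top X,\qquad X_\perp=X-VX_r,\qquad Z_r=\begin{bmatrix}X_r\\U\end{bmatrix},\qquad\Lambda_r=X_\perp Z_r^\dagger .
$$

OpInf regresses $W^\top\dot X$ and $Y$ on $Z_r$. If $Z_r$ has full row rank, the solution is unique, and substituting $X=VX_r+X_\perp$ gives the decomposition [1, Thm. 3.1]

$$
\begin{bmatrix}\tilde A_r&\tilde B_r\\\tilde C_r&\tilde D_r\end{bmatrix}
=\begin{bmatrix}W^\top AV&W^\top B\\CV&D\end{bmatrix}
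+\begin{bmatrix}W^\top A\\C\end{bmatrix}\Lambda_r .\tag{2.2}
$$

Thus $\|\Lambda_r\|_2$ bounds the operator error relative to $\|W\|_2\|A\|_2+\|C\|_2$.

**Definition 2.1.** Let $\kappa\ge1$ and $\varepsilon>0$. A pair $(V,W)$ is *$\kappa$-admissible* if $\|X_\perp\|_2\le\kappa\sigma_{r+1}$. An order $r$ is *$(\kappa,\varepsilon)$-exceptional* if, for some $\kappa$-admissible pair, $Z_r$ does not have full row rank or $\|\Lambda_r\|_2>\varepsilon$.

For $V=\Theta_1$ we have $X_\perp=(I-VW^\top)(I-VV^\top)X$. A nontrivial projector and its complement have equal norms [12], so the pair is $\|W\|_2$-admissible. In particular, $\kappa=1$ for the *POD–Galerkin* choice $V=W=\Theta_1$.

Given $Q\succ0$, the test basis $W=QV(V^\top QV)^{-1}$ used in [1] defines a $Q$-orthogonal projector. With $V=\Theta_1$, it is therefore admissible for $\kappa=\sqrt{\operatorname{cond}Q}$.

### 2.2. Singular Values and Müntz Polynomials

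We use the standard inequalities

$$
s_{i+j-1}(M_1+M_2)\le s_i(M_1)+s_j(M_2),\qquad s_{i+j-1}(M_1M_2)\le s_i(M_1)s_j(M_2).\tag{2.3}
$$

They imply $\sigma_j\le\zeta_j$ and $\zeta_{j+m}\le\sigma_j$. The Gel'fand–Naimark theorem [9, Thm. III.4.5] states that, for every set $\mathcal I$ of $k$ indices,

$$
\prod_{i\in\mathcal I}s_i(M_1M_2)\le\prod_{i\in\mathcal I}s_i(M_1)\prod_{j=1}^ks_j(M_2).\tag{2.4}
$$

These inequalities extend to rectangular matrices by padding with zeros, and to compact operators by finite-rank approximation.

We also need two facts from [13, Secs. 3.4 and 4.2]. For integers $\mu,j\ge0$,

$$
\operatorname{dist}_{L^2(0,t_0)}\big(t^\mu,\operatorname{span}\{t^{\mu+1},\dots,t^{\mu+j}\}\big)
=\frac{t_0^{\mu+1/2}}{\sqrt{2\mu+1}}\prod_{i=1}^j\frac{i}{2\mu+1+i}.\tag{2.5}
$$

Moreover, if $t^{\mu+1},t^{\mu+2},\dots$ are orthonormalized in this order in $L^2(0,1)$, then the square of the $j$th function equals $2(\mu+j)+1$ at $t=1$.

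### 2.3. Data from Rest

**Definition 2.2.** The data are *from rest* if they consist of $n_e$ experiments on $[0,T]$ with $x(0)=0$, each recorded in one of the following ways:

- (a) continuously, with $u\in L^2$;
- (b) as all iterates of $x_{i+1}=x_i+h((1-\vartheta)f_i+\vartheta f_{i+1})$, where $f_i=Ax_i+Bu_i$ and $0\le\vartheta\le1$;
- (c) as all midpoint states and inputs of the implicit midpoint rule.

In (b) and (c), the step size is $h=T/n_t$ for some number of steps $n_t$. We set

$$
\ell:=n_eT\,\|[A\ B]\|_2 .
$$

**Lemma 2.3.** *Data from rest satisfy $X=[A\ B]ZJ$ for an operator $J$ with $s_j(J)\le n_eT/j$. Consequently,*

$$
\sigma_{i+m+j-1}\le\frac\ell j\,\sigma_i\qquad(i,j\ge1).\tag{2.6}
$$

*Proof.* Let first $n_e=1$. In case (a), Fubini's theorem gives $X=\dot XJ$ with $(Jw)(t)=\int_t^Tw$. This Volterra operator has singular values $2T/((2j-1)\pi)\le T/j$.

For (b) and (c), let $S$ be the upper triangular $n_t\times n_t$ matrix of ones. Let $M_\vartheta$ be the $(n_t+1)\times n_t$ matrix with diagonal $1-\vartheta$ and subdiagonal $\vartheta$, so that $\|M_\vartheta\|_2\le1$. Summing the time steps gives $J=hM_\vartheta[0\ S]$ and $J=h[0\ S]M_{1/2}$, respectively. We have $s_1(S)\le\|S\|_F\le n_t$. For $2\le j\le n_t$,

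$$
s_j(S)=\Big(2\sin\frac{(2j-1)\pi}{4n_t+2}\Big)^{-1}\le\frac{n_t+1/2}{2j-1}\le\frac{n_t}{j}.
$$

For several experiments, $J$ is a direct sum, and $s_j(J)\le T/\lceil j/n_e\rceil\le n_eT/j$. Finally, (2.3) gives $\sigma_{i+m+j-1}\le(\ell/j)\zeta_{i+m}\le(\ell/j)\sigma_i$. ∎

## 3. Methodology

We first reduce the error to a ratio of singular values of $X$ and $Z$, which settles the single-input case. Several inputs require a second argument, given in Section 3.2.

### 3.1. Systems with a Single Input

The following two lemmas hold for every $m$.

**Lemma 3.1.** *Let $q_r=\sigma_{r+1}/\zeta_{r+m}\in(0,\infty]$. If $(V,W)$ is $\kappa$-admissible and $\kappa q_r<1$, then $Z_r$ has full row rank and*

$$
\|\Lambda_r\|_2\le\kappa\sigma_{r+1}\|Z_r^\dagger\|_2\le\frac{\kappa q_r}{1-\kappa q_r}.
$$

*In particular, every $(\kappa,\varepsilon)$-exceptional order satisfies $\kappa q_r>\varepsilon/(1+\varepsilon)$.*

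*Proof.* We have

$$
Z=\begin{bmatrix}V&0\\0&I_m\end{bmatrix}Z_r+\begin{bmatrix}X_\perp\\0\end{bmatrix}.
$$

By (2.3), $s_{r+m}(Z_r)\ge\zeta_{r+m}-\kappa\sigma_{r+1}>0$. Since $Z_r$ has $r+m$ rows, it has full row rank, and $\|Z_r^\dagger\|_2=1/s_{r+m}(Z_r)$. ∎

The state data arise from $Z$ by integration. They must therefore be much smaller than $Z$ at most singular value indices.

**Lemma 3.2.** *For data from rest and every $\mathcal I\subseteq\{1,\dots,d\}$ with $k$ elements,*

$$
\prod_{j\in\mathcal I}\frac{\sigma_j}{\zeta_j}\le\frac{\ell^k}{k!}.
$$

*Hence, for $\eta>0$, at most $e\ell/\eta$ indices $j\le d$ satisfy $\sigma_j/\zeta_j>\eta$.*

*Proof.* Lemma 2.3 gives $\sigma_j\le\|[A\ B]\|_2\,s_j(ZJ)$. The product bound follows from (2.4) with $M_1=Z$ and $M_2=J$. If $k\ge1$ ratios exceed $\eta$, then $\eta^k<\ell^k/k!\le(e\ell/k)^k$. ∎

**Theorem 3.3 (OpInf convergence theorem).** *Let $m=1$, and let the data be from rest with arbitrary input. For all $\kappa\ge1$ and $\varepsilon>0$, the number of $(\kappa,\varepsilon)$-exceptional orders is at most*

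$$
e\,\kappa\,\ell\,\Big(1+\frac1\varepsilon\Big).\tag{3.1}
$$

*At every other order and for every $\kappa$-admissible pair, the inferred operators are unique. Their spectral-norm distance from the intrusive operators is at most $\varepsilon(\|W\|_2\|A\|_2+\|C\|_2)$.*

*Proof.* For $m=1$ we have $q_r=\sigma_{r+1}/\zeta_{r+1}$. By Lemma 3.1, this ratio exceeds $\eta=\varepsilon/(\kappa(1+\varepsilon))$ at every exceptional order. Lemma 3.2 gives (3.1), and (2.2) gives the last assertion. ∎

Equivalently, the $k$th largest error is at most $e\kappa\ell/(k-e\kappa\ell)$ for $k>e\kappa\ell$. The conclusion persists when the case $r=n$ is never reached.

**Corollary 3.4.** *Let $m=1$, let the state space be a Hilbert space, and let $A,B$ be bounded. Consider continuous data from rest with $d=\infty$. For every sequence of $\kappa$-admissible pairs, $Z_r$ has full row rank for all large $r$, and $\|\Lambda_r\|_2\to0$. Moreover, $\sum_r\|\Lambda_r\|_2^p<\infty$ for every $p>1$.*

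*Proof.* The operators $X,Z,J$ are Hilbert–Schmidt, so the preceding proofs apply unchanged. The count (3.1) is finite for every $\varepsilon$ and is $O(1/\varepsilon)$ as $\varepsilon\to0$. ∎

**Corollary 3.5 (Stability).** *In the setting of Theorem 3.3, suppose that $QA+A^\top Q\preceq-2\beta I$ with $Q\succ0$ and $\beta>0$. Choose $V=\Theta_1$ and $W=QV(V^\top QV)^{-1}$. Then $\tilde A_r$ is asymptotically stable for all but at most*

$$
e\,\ell\sqrt{\operatorname{cond}Q}\,\big(1+\|QA\|_2/\beta\big)
$$

*orders.*

*Proof.* Let $\kappa=\sqrt{\operatorname{cond}Q}$. At an order that is not $(\kappa,\varepsilon)$-exceptional, (2.2) gives

$$
z^\top(V^\top QV)\tilde A_rz=(Vz)^\top QA\Big(Vz+\Lambda_r\begin{bmatrix}z\\0\end{bmatrix}\Big)\le(-\beta+\varepsilon\|QA\|_2)|z|^2 .
$$

For $\varepsilon<\beta/\|QA\|_2$, this is a strict Lyapunov inequality. Let $\varepsilon$ increase to that value in (3.1). ∎

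**Remark 3.6.** For $m=1$, (2.6) gives

$$
\sum_{j>r}\sigma_j^2\le\sigma_{r+1}^2\Big(1+\sum_{j\ge1}\min\{1,\ell/j\}^2\Big)\le(1+2\ell)\sigma_{r+1}^2 .
$$

If $V=\Theta_1$ and $\|W\|_2\le\kappa$, the proof of Theorem 3.3 thus also yields $\|\Lambda_r\|_F\le\varepsilon\sqrt{1+2\ell}$, with at most (3.1) exceptions.

### 3.2. Systems with Several Inputs

In this subsection, $Z_r$ and $\Lambda_r$ refer to the POD–Galerkin projection. Put

$$
c_j=U\psi_j\in\mathbb R^m,\qquad U_1=U\Psi_1,\qquad U_2=U(I-\Psi_1\Psi_1^\top),\qquad G_r=[-U_1\Sigma_1^{-1}\ \ I_m].
$$

Our $U_2$ differs from that of [1] only by an isometry. Let $U_\perp=U(I-X^\dagger X)$ be the part of the input that no static state feedback reproduces.

#### 3.2.1. Error Analysis

The results here do not require data from rest.

**Proposition 3.7.** *For every $m$, and without any rank assumption, $\Lambda_r=X_\perp U_2^\dagger G_rZ_rZ_r^\dagger$. Hence $\operatorname{rank}\Lambda_r\le m$ and*

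$$
\|\Lambda_r\|_F\le\sigma_{r+1}\|U_2^\dagger G_r\|_F\le\frac{\sigma_{r+1}}{\sigma_r}\|U_2^\dagger\|_2\sqrt{\|U_1\|_F^2+m\sigma_r^2}.
$$

*Proof.* The row space of $Z_r$ is the orthogonal sum of the row spaces of $\Psi_1^\top$ and $U_2$. Thus $Z_r^\dagger Z_r=\Psi_1\Psi_1^\top+U_2^\dagger U_2$. Multiply by $Z_r^\dagger$ on the right, and use $\Psi_1^\top=[\Sigma_1^{-1}\ 0]Z_r$ and $U_2=G_rZ_r$. This gives

$$
Z_r^\dagger=\big(\Psi_1[\Sigma_1^{-1}\ 0]+U_2^\dagger G_r\big)Z_rZ_r^\dagger .\tag{3.2}
$$

The claims follow because $X_\perp\Psi_1=0$ and $Z_rZ_r^\dagger$ is an orthogonal projector. ∎

To sum over the orders, we use the bounded error measure

$$
\delta_r=\begin{cases}\|\Lambda_r\|_F\big/\sqrt{1+\|\Lambda_r\|_F^2}&\text{if $Z_r$ has full row rank,}\\1&\text{otherwise.}\end{cases}
$$

Let $f(t)=2-t$ for $0<t\le1$ and $f(t)=1/t$ for $t\ge1$. This function is continuously differentiable. For $s>0$, define the $m\times m$ matrices

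$$
H(s)=s^2I+2U_\perp U_\perp^\top+\sum_{j=1}^df(\sigma_j^2/s^2)\,c_jc_j^\top,
$$

$$
P(s)=\frac s2H'(s)=s^2I+\sum_{j=1}^d\min\Big\{\frac{\sigma_j^2}{s^2},\frac{s^2}{\sigma_j^2}\Big\}c_jc_j^\top .
$$

Then $0\prec P\preceq H$, and $H$ is increasing. Set

$$
\gamma(s)=\operatorname{tr}\big(H(s)^{-1}P(s)\big)=\frac s2\,\frac{d}{ds}\log\det H(s).\tag{3.3}
$$

**Lemma 3.8.** *For every order $r$ and every $s\in[\sigma_{r+1},\sigma_r]$, we have $\delta_r\le\gamma(s)$.*

*Proof.* Put

$$
\Gamma=U_2U_2^\top=U_\perp U_\perp^\top+\sum_{j>r}c_jc_j^\top,\qquad F_1=s^2G_rG_r^\top,\qquad F_2=s^{-2}\sum_{j>r}\sigma_j^2c_jc_j^\top .
$$

For $s$ in the stated interval,

$$
H=F_1+2\Gamma-F_2,\qquad P=F_1+F_2,\qquad0\preceq F_2\preceq\Gamma .\tag{3.4}
$$

We may assume $\gamma(s)<1$. Then the eigenvalues $\gamma_1\ge\dots\ge\gamma_m$ of $H^{-1}P$ lie in $(0,1)$. Hence $2(\Gamma-F_2)=H-P\succ0$. It follows that $\Gamma$ is invertible, $Z_r$ has full row rank, and $\Lambda_r=X_\perp U_2^\top\Gamma^{-1}G_r$.

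For $z\in\mathbb R^{r+m}$, let $\xi=s\Gamma^{-1}G_rz$ and $a=(\xi^\top F_1\xi)^{1/2}$. Then

$$
\xi^\top F_2\xi=|\Lambda_rz|^2,\qquad\xi^\top\Gamma\xi=s\,\xi^\top G_rz\le a|z| .
$$

The inequality $\xi^\top P\xi\le\gamma_i\,\xi^\top H\xi$ holds on a subspace of $\mathbb R^m$ of codimension $i-1$. It therefore holds for all $z$ in a subspace of codimension at most $i-1$. For these $z$, (3.4) yields

$$
(1+\gamma_i)|\Lambda_rz|^2\le2\gamma_ia|z|-(1-\gamma_i)a^2\le\frac{\gamma_i^2}{1-\gamma_i}|z|^2 .
$$

By the Courant–Fischer theorem, $s_i(\Lambda_r)\le\gamma_i/\sqrt{1-\gamma_i^2}$. The function $\phi(t)=t/\sqrt{1+t^2}$ is increasing and subadditive on $[0,\infty)$. Since $\operatorname{rank}\Lambda_r\le m$, we conclude

$$
\delta_r\le\phi\Big(\sum_{i=1}^ms_i(\Lambda_r)\Big)\le\sum_{i=1}^m\phi(s_i(\Lambda_r))\le\sum_{i=1}^m\gamma_i=\gamma(s).\qquad∎
$$

**Theorem 3.9 (Summed error bound).** *If $U_\perp$ has full row rank, then*

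$$
\sum_{r=1}^{d-1}\delta_r\log\frac{\sigma_r}{\sigma_{r+1}}\le\frac12\log\frac{\det\big(UU^\top+\tfrac12\sigma_1^2I_m\big)}{\det\big(U_\perp U_\perp^\top\big)}.\tag{3.5}
$$

*The leading factor $1/2$ cannot be decreased.*

*Proof.* Integrate Lemma 3.8 against $ds/s$ over $[\sigma_d,\sigma_1]$. Then use (3.3) and

$$
2U_\perp U_\perp^\top\preceq H(s)\preceq s^2I+2UU^\top .
$$

Optimality is shown in Example 4.3. ∎

Two consequences are worth noting.

1. If $\sigma_{r+1}\le\alpha\sigma_r$ for a fixed $\alpha<1$, the regime discussed in [1], then $\sum_r\delta_r$ is at most the right-hand side of (3.5) divided by $\log(1/\alpha)$.
2. Suppose that $m$ of the $N$ snapshots have zero state and that their inputs form a nonsingular matrix $U_0$. The corresponding unit vectors lie in $\ker X$, so $U_\perp U_\perp^\top\succeq U_0U_0^\top$. If $\rho$ bounds the column norms of $Z$, the right-hand side of (3.5) is at most $\frac m2\log(N\rho^2\|U_0^{-1}\|_2^2)$. This bound does not involve $\|A\|_2$, and it allows subsampled trajectories.

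#### 3.2.2. Convergence Analysis

Example 4.2 shows that several inputs require some condition on the excitation. We use one experiment per channel. A smooth signal is called *nonflat* if one of its derivatives, possibly of order zero, is nonzero at $t=0$. Every nonzero analytic signal is nonflat, including constants and the usual frequency sweeps.

**Theorem 3.10.** *Fix $L,T>0$ and nonflat signals $v_1,\dots,v_m\in C^\infty[0,T]$. Consider a system (2.1) of any dimension with $\|[A\ B]\|_2\le L$. Let the data be the continuous records of the $m$ experiments from rest with inputs $u=v_ie_i$. Then, for $2\le R<d$:*

1. *The POD–Galerkin errors satisfy $\sum_{r=1}^R\delta_r\le K_1\log R$.*
2. *At least $R/m-K_2\log R$ of the orders $r\le R$ are not $(\kappa,\varepsilon)$-exceptional.*

*Here $K_1$ depends only on $L,T,v_1,\dots,v_m$, and $K_2$ depends in addition on $\kappa$ and $\varepsilon$.*

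*Proof.* By Lemma 3.8, the first assertion follows from

$$
\sum_{r=1}^R\gamma(\sigma_{r+1})\le K_1\log R,\tag{3.6}
$$

which we prove in Steps 1–3.

**Step 1: Reduction to a determinant.** For $s/2\le s'\le s$, we have $H(s')\preceq H(s)$ and $P(s')\succeq P(s)/4$. Thus $\gamma(s')\ge\gamma(s)/4$, and

$$
\gamma(s)\le6\int_{s/2}^s\gamma(s')\,\frac{ds'}{s'} .
$$

Let $\nu=m+\lfloor2mLT\rfloor$. Since $\ell\le mLT$, (2.6) gives $\sigma_{i+\nu}<\sigma_i/2$ for $i\le d$. Each point therefore lies in at most $\nu$ of the intervals $[\sigma_{r+1}/2,\sigma_{r+1}]$. Using (3.3) and $\gamma\le m$, we obtain

$$
\sum_{r=1}^R\gamma(\sigma_{r+1})\le3\nu\log\frac{\det H(\sigma_1)}{\det H(\sigma_{R+1}/2)}\le3\nu\log\frac{4^m\det H(\sigma_1)}{\det H(\sigma_{R+1})}.\tag{3.7}
$$

In experiment $i$, the state satisfies $|x(t)|\le Le^{LT}\|v_i\|_{L^1}$. Hence $H(\sigma_1)$ is bounded uniformly over the systems considered. It remains to bound $H(\sigma_{R+1})$ from below by a negative power of $R$.

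**Step 2: Comparison with the intrusive model.** Take $r=R$, $V=\Theta_1$, and $s=\sigma_{R+1}$. For a unit vector $\xi\in\mathbb R^m$, put $\omega=(\xi^\top H(s)\xi)^{1/2}$ and $w=\Sigma_1^{-1}U_1^\top\xi$. Choose $i$ with $|\xi_i|\ge m^{-1/2}$, write $v=v_i$, and let $x$ be the state in experiment $i$.

By (3.4), $H\succeq F_1+\Gamma$. Since $U_2^\top\xi=U^\top\xi-X_r^\top w$, this implies

$$
s|w|\le\omega,\qquad\|\xi_iv-w^\top V^\top x\|_{L^2(0,T)}\le\omega .
$$

Let $A_r=V^\top AV$ and $b=V^\top Be_i$, and let $z$ solve $\dot z=A_rz+bv$ with $z(0)=0$. With $x_\perp=(I-VV^\top)x$, variation of constants gives

$$
w^\top\big(V^\top x(t)-z(t)\big)=\int_0^tw^\top e^{A_r\tau}V^\top A\,x_\perp(t-\tau)\,d\tau .
$$

For every fixed vector $a$, we have $\|a^\top x_\perp\|_{L^2}\le s|a|$. By Minkowski's inequality, the displayed function has $L^2$-norm at most $(e^{LT}-1)s|w|$. Therefore

$$
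\varphi:=\xi_iv-w^\top z\qquad\text{satisfies}\qquad\|\varphi\|_{L^2(0,T)}\le e^{LT}\omega .\tag{3.8}
$$

**Step 3: A model of order $R$ cannot reproduce its input too well.** Work in $L^2(0,t_0)$ with $t_0=T/R$. Let $\mathcal J$ denote integration from $0$ to $t$, whose norm is at most $t_0$. Define the polynomials

$$
\chi(\lambda)=\det(I-\lambda A_r),\qquad\pi(\lambda)=\xi_i\chi(\lambda)-\lambda\,w^\top\operatorname{adj}(I-\lambda A_r)\,b .
$$

Then $\deg\pi\le R$ and $\pi(0)=\xi_i$. Multiplying $(I-\mathcal JA_r)z=b\,\mathcal Jv$ by the adjugate gives $\chi(\mathcal J)\varphi=\pi(\mathcal J)v$.

The eigenvalues of $A_r$ have modulus at most $L$. Factoring $\chi$ over $\mathbb C$ thus yields $\|\chi(\mathcal J)\|\le(1+Lt_0)^R\le e^{LT}$. By (3.8),

$$
\|\pi(\mathcal J)v\|_{L^2(0,t_0)}\le e^{2LT}\omega .
$$

Let $\mu$ be minimal with $v^{(\mu)}(0)\ne0$, and define

$$
(\mathcal Kg)(t)=v^{(\mu)}(0)g(t)+\int_0^tv^{(\mu+1)}(t-\tau)g(\tau)\,d\tau .
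$$

This operator commutes with $\mathcal J$, and $\mathcal K(t^\mu/\mu!)=v$. The Neumann series for Volterra equations shows that $\mathcal K$ is invertible, with $\|\mathcal K^{-1}\|$ bounded uniformly for $t_0\le T$. Now

$$
\mathcal K^{-1}\pi(\mathcal J)v\in\xi_i\,t^\mu/\mu!+\operatorname{span}\{t^{\mu+1},\dots,t^{\mu+R}\}.
$$

For $j=R$, the product in (2.5) is at least $(R+1)^{-2\mu-1}$. We conclude that

$$
\|\mathcal K^{-1}\|\,e^{2LT}\omega\ge\frac{(T/R)^{\mu+1/2}}{\mu!\sqrt{m(2\mu+1)}\,(R+1)^{2\mu+1}} .
$$

Since $\xi$ was arbitrary, $H(\sigma_{R+1})\succeq R^{-K}I$ for $R\ge2$, where $K$ depends only on $L$, $T$, and the signals. Together with (3.7), this proves (3.6).

**Step 4: Oblique projections.** Let $\eta=\varepsilon/(3\kappa(1+\varepsilon))$, and suppose that

$$
\gamma(\sigma_{r+1})\le\eta^2\qquad\text{and}\qquad\sigma_{r+1}\le\eta\,\sigma_r .\tag{3.9}
$$

By Lemma 3.8, the POD–Galerkin matrix $Z_r$ has full row rank. At $s=\sigma_{r+1}$ we have $P\preceq\eta^2H$. By (3.4), $(1-\eta^2)F_1\preceq2\eta^2\Gamma$, and hence $F_1\preceq4\eta^2\Gamma$. This means that $\sigma_{r+1}\|U_2^\dagger G_r\|_2\le2\eta$.

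Since $Z_r=\operatorname{diag}(\Theta_1^\top,I_m)Z$, we have $\zeta_{r+m}\ge s_{r+m}(Z_r)$. Now (3.2) gives

$$
q_r\le\sigma_{r+1}\|Z_r^\dagger\|_2\le3\eta .
$$

By Lemma 3.1, the order $r$ is not exceptional.

It remains to count the orders satisfying (3.9). Choose $\lfloor R/m\rfloor$ disjoint blocks $\{i,\dots,i+m-1\}$ in $\{1,\dots,R\}$. If the second condition fails throughout a block, then

$$
\eta^m<\sigma_{i+m}/\sigma_i\le\sigma_{i+m}/\zeta_{i+m}.
$$

By Lemma 3.2, this happens for at most $e\ell\eta^{-m}$ blocks. By (3.6), the first condition fails for at most $K_1\eta^{-2}\log R$ orders. The second assertion follows. ∎

## 4. Examples

All examples are analytic and use the POD–Galerkin projection. If $m=1$ and $U_2\ne0$, then $Z_r$ has full row rank, and $\Lambda_r$ is the outer product $X_\perp U_2^\top G_r/\|U_2\|_2^2$. Hence

$$
\|\Lambda_r\|_F=\|\Lambda_r\|_2\ge\frac{\sigma_{r+1}|c_{r+1}|\,\|G_r\|_2}{\|U_2\|_2^2}.\tag{4.1}
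$$

With $C=I_n$, every lower bound on $\Lambda_r$ is also a lower bound on the operator error in (2.2).

### 4.1. Optimality of the Convergence Rate

**Theorem 4.1.** *Let $k\in\mathbb N$ and $0<\varepsilon\le2/5$. There are a single-input system and one continuous experiment from rest with $\ell\le21k\varepsilon$ such that $Z_r$ has full row rank and $\|\Lambda_r\|_2>\varepsilon$ for $r=1,\dots,k$.*

For $\kappa=1$ and such $\varepsilon$, the largest possible number of exceptional orders under the constraint $\ell\le\ell_0$ therefore lies between $\lfloor\ell_0/(21\varepsilon)\rfloor$ and $4\ell_0/\varepsilon$.

*Proof.* Let $n=k+1$, $T=1$, $u(t)=t^n$, and $g=7\varepsilon/6<1/2$. Orthonormalize $t^{n+1},\dots,t^{2n}$ to obtain $\psi_1,\dots,\psi_n$. Choose the signs so that $c_j=\langle u,\psi_j\rangle\ge0$.

Let $\tau_j$ be the squared distance from $u$ to $\operatorname{span}\{\psi_1,\dots,\psi_j\}$. By (2.5), $0<\tau_j\le\tau_{j-1}/9$ for $j\le n$. Thus

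$$
\tfrac89\tau_{j-1}\le c_j^2=\tau_{j-1}-\tau_j\le\tau_{j-1},\qquad c_{j+1}^2\le c_j^2/8 .\tag{4.2}
$$

The values $p_j=\psi_j(1)$ satisfy $p_j^2\le4n+1$.

Comparing degrees shows that $\dot\psi_i=\beta_iu+\sum_{j<i}h_{ij}\psi_j$ for some coefficients. Integration by parts gives $\langle\dot\psi_i,\psi_j\rangle+\langle\psi_i,\dot\psi_j\rangle=p_ip_j$. Therefore

$$
2\beta_ic_i=p_i^2,\qquad h_{ij}=p_ip_j-\beta_ic_j-\beta_jc_i\quad(j<i).
$$

Define $x_i=g^ic_i\psi_i$. Then $x(0)=0$ and $\dot x=Ax+Bu$, where $A$ is strictly lower triangular and

$$
B_i=\tfrac12g^ip_i^2,\qquad A_{ij}=-\tfrac12g^{i-j}\Big(p_i-p_j\frac{c_i}{c_j}\Big)^2\quad(j<i).
$$

Since $\frac12(1+8^{-1/2})^2<1$, we have $|A_{ij}|\le(4n+1)g^{i-j}$. All absolute row and column sums of $[A\ B]$ are thus at most $(4n+1)g/(1-g)$. Consequently,

$$
\ell\le(8k+10)g\le18kg=21k\varepsilon .
$$

By construction, $X$ has the strictly decreasing singular values $\sigma_i=g^ic_i$ and the right singular vectors $\psi_i$. Hence $\|U_2\|_2^2=\tau_r>0$ and $\|G_r\|_2^2=\sum_{j=0}^rg^{-2j}$. By (4.1) and (4.2),

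$$
\|\Lambda_r\|_2\ge g\,c_{r+1}^2/\tau_r\ge\tfrac89g>\varepsilon\qquad(1\le r\le k).\qquad∎
$$

In this example, the first inequality of Proposition 3.7 gives $\|\Lambda_r\|_F\le g/\sqrt{1-g^2}$. By (4.2), the right-hand side of (1.1) is at least $g\,8^{r/2}/3$.

### 4.2. Necessity of the Assumptions

**Example 4.2.** Let $A_0$ be the $n\times n$ lower shift, and let $\dot x=A_0x$ on $[0,1]$ with $x(0)=e_1$. The components $t^{j-1}/(j-1)!$ are linearly independent, so $d=n$. The same trajectory solves (2.1) with

$$
u=\theta_n^\top x,\qquad B=e_1,\qquad A=A_0-e_1\theta_n^\top .
$$

For each $r<n$, the matrix $Z_r$ has full row rank, and its last row is $\sigma_n\psi_n^\top=\theta_n^\top X_\perp$. Hence $\theta_n^\top\Lambda_r=[0,\dots,0,1]$, and $\|\Lambda_r\|_2\ge1$ at all $n-1$ orders.

For two inputs, start instead from $\dot x=A_0x+e_1$ with $x(0)=0$. Define $A$ by the same formula, and take $u=(1,\theta_n^\top x)^\top$ and $B=[e_1\ e_1]$. The functions $1,x_1,\dots,x_n$ are linearly independent, so the same argument applies.

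In both cases $\|[A\ B]\|_2<3$ for every $n$. Thus neither the zero initial state nor the condition $m=1$ can be dropped from Theorem 3.3. For unrestricted data, this confirms the expectation of [1].

### 4.3. Optimality of the Summed Bound

**Example 4.3.** For $0<\alpha<1$, let

$$
X=[\operatorname{diag}(\alpha,\dots,\alpha^d)\ \ 0],\qquad U=[c_1,\dots,c_d,\alpha^d],\qquad c_j=\alpha^{j-1}\sqrt{1-\alpha^2}.
$$

Then $UU^\top=1$, $U_\perp U_\perp^\top=\alpha^{2d}$, and $\|U_2\|_2^2=\alpha^{2r}$. Inequality (4.1) gives $\|\Lambda_r\|_F\ge(1-\alpha^2)\sqrt r$. Hence $\delta_r\to1$ as $r\to\infty$, uniformly in $d>r$. Both sides of (3.5) therefore equal $(1+o(1))\,d\log(1/\alpha)$ as $d\to\infty$.

## 5. Conclusions

For single-input trajectories from rest, the unresolved states are small compared with the least singular value of the regression matrix at all but boundedly many orders. Unmodified Petrov–Galerkin OpInf therefore converges to intrusive projection, and the worst-case number of exceptional orders is of order $\ell/\varepsilon$. For several inputs, we obtained a sharp summed bound. With separately excited channels, convergence holds along almost all orders for POD–Galerkin projection, and along at least an asymptotic fraction $1/m$ of the orders for general admissible pairs.

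The count (3.1) is informative only when it is smaller than the number of orders considered. For stiff systems or long horizons, it is thus compatible with error plateaus such as those observed in [1]. It also requires complete records, whereas Theorem 3.9 applies to subsampled data. We have not determined whether the factor $\log R$ in Theorem 3.10 is necessary.
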